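# Co-adapted Coupling of Homogeneous Lifted Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diaconis, Holmes and Neal showed that two copies of each state suffice to make a one-dimensional walk mix in order $n$ steps. We determine how much of this speed-up a co-adapted (for example, Markovian) coupling can attain. Among translation-invariant nearest-neighbour lifts of the $n$-cycle with at most $k$ equally weighted copies of each state, the best co-adapted coupling time is
$$n^{\,1+1/(2\cdot 3^{k-1}-1)},$$
up to a factor polynomial in $k$. In this class, $(1+o(1))\log_3\log n$ copies are necessary and sufficient for coupling in $n(\log n)^{O(1)}$ steps. With arbitrary weights we prove a weaker lower bound, $n^{1+\varepsilon_k}$ with $\varepsilon_k>0$.

**Keywords:** Lifted Markov chain, co-adapted coupling, coupling from the past.

## 1 Introduction

A random walk can be accelerated by splitting each state into copies that remember a direction of travel. Diaconis, Holmes and Neal [6] did this for the $n$-point path, reducing the mixing time from order $n^2$ to order $n$. Chen, Lovász and Pak [5] developed the general theory of such lifts.

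One of the proofs in [6, Section 3.2] is a coupling of an unusual kind. Its random bits travel along the path, so that one chain reads a bit which another will read much later. Most couplings in use are instead co-adapted: neither chain sees the future of the other. This is true of path coupling [3], of the coupled kernels used for unbiased estimation [8], and of coupling from the past with independent random maps [12]. Unrestricted couplings can match total variation distance [7], but co-adapted ones need not [4, 11].

In this paper we ask whether a better lift would make looking ahead unnecessary. We optimize over the lift and the coupling together, keeping the transition rule the same at every site of the cycle. With $k=1,2,3,4,\ldots$ equally weighted copies, the best co-adapted coupling times have orders
$$n^2,\quad n^{6/5},\quad n^{18/17},\quad n^{54/53},\quad\ldots$$
So two copies give the optimal order of mixing, but every further copy improves the order of coupling, and no fixed number gives order $n$.

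Section 3 proves the lower bound and Section 4 gives a matching construction. Section 5 treats arbitrary weights, transfers the lower bound to the samplers of [6] for uniform distributions, and discusses related work.

## 2 Lifted walks and co-adapted couplings in one dimension

Let $n\ge3$. A *homogeneous $k$-lift* is a Markov chain $Z_s=(X_s,V_s)$ on $\mathbb Z_n\times\{1,\ldots,k\}$ whose steps $e_s=X_{s+1}-X_s$ lie in $\{-1,0,1\}$, and whose transition probabilities $K((x,a),(x+e,b))$ do not depend on $x$.

The copy $V_s$ is then a Markov chain. We assume that its matrix $P$ is irreducible, write $\mu$ for its stationary distribution, and put $\mu_*=\min_a\mu(a)$. The lift is *balanced* if $\mu$ is uniform, as in [6]. It is a lift of the lazy walk, in the sense of [5], if its stationary step distribution is $(\frac14,\frac12,\frac14)$. Our lower bounds do not need this last condition.

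Two processes $Z,Z'$ adapted to a filtration $(\mathcal F_s)$ form a *co-adapted coupling* if, given $\mathcal F_s$, the laws of $Z_{s+1}$ and $Z'_{s+1}$ are $K(Z_s,\cdot)$ and $K(Z'_s,\cdot)$. The *coupling time* $t_c$ is the least $t$ such that every pair of starting states has a co-adapted coupling with $\mathbb P(Z_t=Z'_t)\ge\frac12$. Chains that meet can be kept together, so it is equivalent to ask that they meet by time $t$.

A simple case shows the difficulty. The walk of [6] can be written on $\mathbb Z_{2n}$, with a flip $x\to-x$ of probability $1/n$ and a move $x\to x+1$ otherwise. Chains at $x\ne y$ can merge only if $x+y=-1$, and then with probability at most $2/n$. Two such opportunities are separated by a flip or by $n$ steps. Hence a co-adapted pair meets by time $t$ with probability at most $\frac2n(1+3t/n)$, and needs at least order $n^2$ steps.

Throughout, we write
$$\beta_k=2\cdot3^{k-1},\qquad \alpha_k=\frac{\beta_k}{\beta_k-1}.$$
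The notation $f\lesssim g$ means $f\le(2/\mu_*)^{c}g$ for an absolute constant $c$. Since $k\le1/\mu_*$, it absorbs fixed powers of $k$.

## 3 A lower bound for lifts with $k$ copies

**Theorem 1** *There is an absolute constant $c$ such that, for all $n\ge3$ and $k\ge1$, every homogeneous $k$-lift satisfies*
$$t_c\ \ge\ (\mu_*/2)^{c}\,n^{\alpha_k}.$$
*In particular, $t_c\ge(2k)^{-c}n^{\alpha_k}$ for balanced lifts.*

The proof bounds the number of initial offsets that can be corrected in $t$ steps, even if each offset has its own coupling.

### 3.1 The time scales of the copy chain

Give each pair $a\ne b$ the weight $w(a,b)=\mu(a)P(a,b)+\mu(b)P(b,a)$. Take a spanning tree of maximum weight, with edge weights $0<\theta_1\le\cdots\le\theta_{k-1}$, and set $\theta_0=0$, $\theta_k=1$. Deleting the first $i$ edges leaves a partition $\Pi_i$ of the copies into $i+1$ *classes*. It arises from $\Pi_{i-1}$ by splitting one class $C_i$ into $A_i$ and $B_i$.

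Each class of $\Pi_{i-1}$ is connected by edges of weight at least $\theta_i$. By maximality of the tree, $w(a,b)\le\theta_i$ whenever $a$ and $b$ are in different classes of $\Pi_i$. For a time horizon $t\ge1$, put
$$N_i=\max(1,t\theta_i),\qquad r_i=t/\sqrt{N_i}.$$
Thus $N_0=1$, $N_k=t$ and $r_i\ge\sqrt t$.

**Lemma 1** *Let $f$ have $\mu$-mean zero on each class of $\Pi_{i-1}$, let $F=\sum_a\mu(a)|f(a)|$, and solve $h-Ph=f$. Then*
$$\operatorname{osc}h:=\max h-\min h\le k^2F/\theta_i.$$
*The process $M_s=\sum_{u<s}f(V_u)+h(V_s)$ is a martingale, and for $V_0\sim\mu$,*
$$\mathbb E(M_t-M_0)^2\le \frac{kF^2t}{\theta_i},\qquad \mathbb E\max_{s\le t}\Big|\sum_{u<s}f(V_u)\Big|\le3k^2Fr_i .$$

**Proof:** Let $\omega$ be the largest oscillation of $h$ on a class of $\Pi_{i-1}$. Centring $h$ on each class gives
$$\mathcal E:=\mathbb E_\mu(h(V_1)-h(V_0))^2=2\sum_a\mu(a)f(a)h(a)\le F\omega .$$
Cauchy–Schwarz along a tree path gives $\omega^2\le k\mathcal E/\theta_i$. Hence $\omega\le kF/\theta_i$ and $\mathcal E\le kF^2/\theta_i$.

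The intervals $[\min_Ch,\max_Ch]$, for $C\in\Pi_{i-1}$, cover $[\min h,\max h]$. For if they missed a point $y$, then $S=\{h>y\}$ would be a nonempty proper union of classes. Stationarity and irreducibility would then give
$$0=\sum_{a\in S}\mu(a)f(a)=\mathbb E_\mu\big[(h(V_1)-y)(1_S(V_1)-1_S(V_0))\big]>0 .$$
So $\operatorname{osc}h\le k\omega$.

The increments of $M$ are $h(V_{s+1})-Ph(V_s)$, with second moment at most $\mathcal E$. The last bound follows from Doob's inequality if $t\theta_i\ge1$, and from the trivial bound $tF$ otherwise. $\diamond$

Let $v(a)$ be the mean step from copy $a$. Let $v_j$ be obtained by averaging $v$ with respect to $\mu$ over each class of $\Pi_j$. Apply Lemma 1 to $v-v_j$, and Doob's inequality to $\sum(e_u-v(V_u))$. This gives
$$\mathbb E_\mu\max_{s\le t}|\eta_s|\le8k^2r_{j+1},\qquad\text{where }\ \eta_s=\sum_{u<s}\big(e_u-v_j(V_u)\big).\tag{3.1}$$
From a fixed starting copy, all these moment bounds hold with an extra factor $1/\mu_*$.

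### 3.2 Two estimates for a coupled pair

Consider any co-adapted coupling from any starting states. Define signed measures on the copies by
$$d_s=\delta_{V_s}-\delta_{V'_s},\qquad \Delta_s=\sum_{u<s}d_u .$$
Note that $\Delta_{s+1}$ is $\mathcal F_s$-measurable.

An *$i$-change* occurs at time $s$ if either chain changes its $\Pi_i$-class between $s$ and $s+1$. Given $\mathcal F_s$, this has probability at most $q_i=2k\theta_i/\mu_*$. The $i$-changes divide time into intervals, called *$i$-runs*. The expected number of $i$-runs meeting $[0,t]$ is $\lesssim N_i$.

For $1\le i<k$ put
$$\psi_i=\frac{1_{A_i}}{\mu(A_i)}-\frac{1_{B_i}}{\mu(B_i)} .$$
Lemma 1 applies to $\psi_i$ with $F=2$. Call $s$ an *$i$-crossing of $y$* if, at time $s$, one chain is in $A_i$, the other is in $B_i$, and $\Delta_{s+1}(\psi_i)=y$.

**Lemma 2** *If $\theta_i\le\mu_*/(4k^3)$, then for every $y$ the expected number of $i$-crossings of $y$ before time $t$ is $\lesssim\sqrt{N_i}$.*

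**Proof:** Solve $h-Ph=\psi_i$. Because the coupling is co-adapted,
$$Y_s=\Delta_s(\psi_i)-y+h(V_s)-h(V'_s)$$
is a martingale. At a crossing, $|Y_s|\le\operatorname{osc}h+2/\mu_*$. Set
$$m=\lfloor1/(2k^2q_i)\rfloor\ge1,\qquad \ell=k^2m,\qquad \rho=\operatorname{osc}h+2/\mu_*+m .$$
Then $m\gtrsim1/\theta_i$ and $\ell,\rho\lesssim1/\theta_i$.

After a crossing at $s$, with conditional probability at least $\frac12$ there is no $i$-change for $\ell$ steps. In that case $\Delta(\psi_i)$ moves in one direction by at least $2$ per step. Two of the $k^2+1$ times $s,s+m,\ldots,s+\ell$ have the same pair $(V,V')$, and the values of $Y$ at these times differ by at least $2m$. So $|Y_u-Y_s|\ge m$ for some $u\in[s,s+\ell]$.

Let $g$ be convex, with $g'(x)=\max(-\rho,\min(x,\rho))$. The process
$$g(Y_u)-g(Y_s)-g'(Y_s)(Y_u-Y_s),\qquad u\ge s,$$
is a nonnegative submartingale. It reaches $m^2/2$ by time $s+\ell$ with probability at least $\frac12$. By the maximal inequality,
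$$\mathbb E[g(Y_{s+\ell})-g(Y_s)\mid\mathcal F_s]\ge m^2/4 .$$

Select crossings before $t$ greedily, at least $\ell$ apart, and let $\nu$ be the number selected. Since $g(Y)$ is a submartingale, Lemma 1 gives
$$\frac{m^2}{4}\,\mathbb E\nu\le\mathbb Eg(Y_{t+\ell})-g(Y_0)\le\rho\,\mathbb E|Y_{t+\ell}-Y_0|\lesssim\frac{\sqrt{N_i}}{\theta_i^2}.$$
Thus $\mathbb E\nu\lesssim\sqrt{N_i}$. An $i$-run contains at most one crossing. So the $\ell$ steps beginning at a selected crossing contain at most $1+\ell q_i\le\frac32$ crossings on average. $\diamond$

Let $G_i$ be the following event: in every $(i-1)$-run that begins by time $t$ and has exactly one chain in $C_i$, that chain visits both $A_i$ and $B_i$.

**Lemma 3** $\ \mathbb P(G_i^c)\lesssim N_{i-1}\theta_{i-1}/\theta_i$.

**Proof:** Suppose such a run begins with the chain in $A_i$; the other case is symmetric. Since $\psi_i\ge1$ on $A_i$, optional stopping in Lemma 1 bounds the mean time to leave $A_i$ by $\operatorname{osc}h\lesssim1/\theta_i$. The chance of an $(i-1)$-change up to and including this exit is therefore $\lesssim\theta_{i-1}/\theta_i$. If there is none, the chain enters $B_i$ within the run. Now sum over runs. $\diamond$

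Call level $i$ *separated* if $N_i\ge\Gamma N_{i-1}^2$. By Lemma 3 we can fix $\Gamma$, with $2\le\Gamma\lesssim1$, so that $\mathbb P(G_i^c)\le1/(24k)$ at every separated level.

### 3.3 Counting the offsets that can be corrected

Let $p(x)$ be the supremum of $\mathbb P(Z_t=Z'_t)$ over all starting states with $X'_0-X_0=x$ and all co-adapted couplings. The next lemma is the main step.

**Lemma 4** *There is $\Lambda\lesssim1$ such that, whenever $0\le j<k$ and $\theta_j\le\mu_*/(4k^3)$,*
$$\frac1n\sum_{x\in\mathbb Z_n}p(x)\ \le\ \frac18+\frac{\Lambda^{(j+1)^2}}8\,\frac{r_{j+1}}n\prod_{i=1}^j\max(N_i,N_{i-1}^3).$$

**Proof:** By Lemma 1, (3.1) and the choice of $\Gamma$, there is $\Gamma'$ with $1\le\Gamma'\lesssim1$ such that the following all hold with probability at least $\frac78$:

- $G_i$ occurs for each separated $i\le j$;
- $|\Delta_t(\psi_i)|\le\Gamma'r_i$ for $1\le i\le j$;
- $|\eta_t|+|\eta'_t|\le\Gamma'r_{j+1}$.

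Let $\Omega$ be the event that these hold and $Z_t=Z'_t$. Let $z=(\Delta_t(C))_{C\in\Pi_j}$. On $\Omega$, the offset $x$ is within $\Gamma'r_{j+1}$ of $z(v_j)$, modulo $n$. So each value of $z$ is compatible with at most $3\Gamma'r_{j+1}$ offsets. We will count the possible values of $z$, and bound the probability of each uniformly over couplings.

*Final times.* Work on $\Omega$, where $d_t=0$. Let $d^i_s=(d_s(C))_{C\in\Pi_i}$, and let $U_i$ be the span of $d^i_0,\ldots,d^i_t$. Call $s<t$ *$i$-final* if $d_s^i$ is not in the span of $d^i_{s+1},\ldots,d^i_t$. There are exactly $\dim U_i$ such times.

Merging $A_i$ with $B_i$ is a linear map with one-dimensional kernel, and it sends $d^i_s$ to $d^{i-1}_s$. Hence every $(i-1)$-final time is $i$-final, and $\dim U_i-\dim U_{i-1}$ is $0$ or $1$. Let $I$ be the set of $i\le j$ for which it is $1$. For $i\in I$, let $s_i$ be the unique time that is $i$-final but not $(i-1)$-final. These times are distinct. An $i$-change occurs at $s_i$, since $d^i_{s_i}\ne d^i_{s_i+1}$.

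Any set of times defines a graph on $\Pi_i$, with an edge joining the classes of $V_u$ and $V'_u$ for each time $u$ in the set. The corresponding vectors $d^i_u$ span the space of vectors that sum to zero on each component. In particular, $U_j$ has at most $k^{j+1}$ possible values. It determines all the $U_i$, and hence $I$.

*The number of values of $z$.* Fix $U_j$, and reveal the values of $z\in U_j$ on $\Pi_1,\ldots,\Pi_j$ in turn. If $i\notin I$, the map $U_i\to U_{i-1}$ is injective, so there is no choice at level $i$. If $i\in I$, we must choose the integer $z(A_i)$, and $z(\psi_i)$ is an affine function of it with slope at least $2$. So there are at most $\prod_{i\in I}2\Gamma'r_i$ values of $z$.

*Eligible times.* Fix a value of $z$. Say that time $s$ *completes* a union $S$ of classes if $d_s(S)\ne0$ and $\Delta_{s+1}(S)=z(S)$.

If level $i$ is not separated, call $s$ *$i$-eligible* if it completes some union of $\Pi_i$-classes. If level $i$ is separated, call $s$ *$i$-eligible* if either

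(a) $s$ is an $i$-crossing of $z(\psi_i)$, or

(b) exactly one chain is in $C_i$ at time $s$, and $s$ completes $A_i$ or $B_i$.

Eligibility of $s$ is determined by $\mathcal F_s$. An $i$-run completes each union of $\Pi_i$-classes at most once. An $(i-1)$-run has at most two times of type (b), because $\Delta(A_i)$ and $\Delta(B_i)$ are monotone in such a run. By Lemma 2, the expected number of $i$-eligible times before $t$ is therefore at most $m_i$, where
$$m_i\lesssim\begin{cases}\sqrt{N_i}+N_{i-1}\lesssim\sqrt{N_i}&\text{if $i$ is separated,}\\ 2^iN_i&\text{otherwise.}\end{cases}$$
These bounds are uniform in the starting states, the coupling and $z$. So they also hold for the eligible times in $[s,t)$, conditionally on $\mathcal F_s$.

*The time $s_i$ is $i$-eligible.* Suppose that $\Omega$ occurs with the given $z$. Write $s=s_i$, and consider the graph on $\Pi_i$ defined by the times in $(s,t]$. Since $s$ is $i$-final, the classes of $V_s$ and $V'_s$ lie in different components. Time $s$ completes each of these two components, which settles the case where $i$ is not separated.

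Now let $i$ be separated. Since $s$ is not $(i-1)$-final, one of the two components contains $A_i$ and the other contains $B_i$. No $(i-1)$-run with exactly one chain in $C_i$ can begin in $(s,t]$. Such a run would end before $t$, and by $G_i$ it would join both $A_i$ and $B_i$ to the class of the other chain. Two cases remain.

- Exactly one chain is in $C_i$ at time $s$, say in $A_i$. The class of the other chain is then in the component of $B_i$. So the first chain is not in $A_i$ at any later time of the current $(i-1)$-run. Thus $\{A_i\}$ is a component, and (b) holds.
- Otherwise, there is no time in $(s,t]$ with exactly one chain in $C_i$. The two components are then $\{A_i\}$ and $\{B_i\}$, and (a) holds.

*The probability of each value.* Fix an ordering of $I$. Count the increasing sequences of times, indexed by $I$ in that order, in which the time with index $i$ is $i$-eligible and has an $i$-change. Conditioning from the last time back to the first bounds the expected count by $\prod_{i\in I}q_im_i$. Hence $\Omega$ occurs with given $U_j$ and $z$ with probability at most $j!\prod_{i\in I}q_im_i$, for every coupling.

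Summing over $U_j$, $z$ and the compatible offsets gives
$$\sum_x\Big(p(x)-\frac18\Big)\le3\Gamma'r_{j+1}\,k^{j+1}j!\,\max_I\prod_{i\in I}2\Gamma'r_iq_im_i .$$
Finally, $r_iq_i\lesssim\sqrt{N_i}$. So the factor with index $i$ is $\lesssim N_i$ if $i$ is separated, and $\lesssim2^iN_i^{3/2}\lesssim2^iN_{i-1}^3$ otherwise. $\diamond$

**Proof of Theorem 1:** Enlarge $\Lambda$ so that $\Lambda\ge4k^3/\mu_*$. We show that
$$t\ge n\ \text{ and }\ \frac1n\sum_xp(x)\ge\frac14\qquad\text{imply}\qquad t\ge\Lambda^{-6}n^{\alpha_k}.\tag{3.2}$$
Chains started opposite each other need at least $n/6$ steps to meet, so the theorem follows on taking $t=6t_c$.

Put $R=t/n$. Define $\bar N_0=1$ and
$$\bar N_{j+1}=\big(\Lambda^{(j+1)^2}R\,\bar N_1\cdots\bar N_j\big)^2 .$$
Then $\bar N_1=(\Lambda R)^2$, and $\bar N_{j+1}=\Lambda^{4j+2}\bar N_j^3$ for $j\ge1$. Since $\sum_{j\ge1}(4j+2)3^{-j}=4$, we get $\bar N_j\le(\Lambda^3R)^{\beta_j}$.

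Suppose that $(\Lambda^3R)^{\beta_k}<t$. Then $t>\Lambda^6$, and $\bar N_j<t^{1/3}$ for $j<k$. If $j<k$ and $N_i\le\bar N_i$ for all $i\le j$, then $\theta_j\le t^{-2/3}\le1/\Lambda$. Lemma 4 therefore applies, and it gives $N_{j+1}\le\bar N_{j+1}$. By induction, $t=N_k\le\bar N_k<t$, a contradiction.

Hence $t^{1/\beta_k}\le\Lambda^3t/n$. Since $\alpha_k\le2$, this gives (3.2). $\diamond$

## 4 A lift that attains the bound

**Theorem 2** *There is an absolute constant $c$ such that, for all $n\ge3$ and $k\ge1$, some balanced homogeneous lift of the lazy walk, with at most $k$ copies, satisfies*
$$t_c\le(2k)^c\,n^{\alpha_k}.$$

Taking $k=\lceil\log_3\log n\rceil$ gives $t_c\le n(\log\log n)^{O(1)}$. Conversely, by Theorem 1, a balanced homogeneous lift with $t_c\le n(\log n)^{O(1)}$ has at least $\log_3\log n-O(\log\log\log n)$ copies.

### 4.1 Why the base is three

The following heuristic guides the construction but is not used in the proof. A switch of velocity made $N$ times in $t$ steps changes the offset in jumps of size $t/N$. It can reach a target at distance $t/\sqrt N$. It passes the target about $\sqrt N$ times, so its best landing misses by $t/N^{3/2}$. A faster switch, made $N'$ times, can take over only if $t/\sqrt{N'}\ge t/N^{3/2}$, that is, if $N'\le N^3$.

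The slowest switch has $N=(t/n)^2$. After the $k-1$ switches, the lazy steps take over, and they have $N=t$. This gives $(t/n)^{2\cdot3^{k-1}}=t$.

### 4.2 The construction

Fix positive numbers $\gamma_1,\ldots,\gamma_k$ with $\gamma_{i+1}\ge2\gamma_i$ and $\gamma_k=1$. Put $v(a)=(k+1-2a)/(2k)$ and $C_i=\{i,\ldots,k\}$.

*Transitions from $(x,a)$:*

1. Keep $x$ with probability $\frac12$, and move to $x\pm1$ with probability $\frac14\pm\frac12v(a)$.
2. Independently draw *mark* $i$ with probability $\gamma_i$, for $1\le i<k$, and otherwise no mark. If the mark is $i$ and $a\in C_i$, replace $a$ by a uniform draw from $C_i$.

The matrix $P$ is symmetric and $\sum_av(a)=0$, so this is a balanced lift of the lazy walk. The weight $w(a,b)$ is an increasing function of $\min(a,b)$. So in Section 3.1 we may use the tree $1,2,\ldots,k$. Then $\Pi_i$ consists of $\{1\},\ldots,\{i\},C_{i+1}$, and $\theta_i\ge\gamma_i/k^2$.

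Let $D_s$ be an integer representative of $X_s-X'_s$, with increments $e_s-e'_s$. The next lemma describes one *pass*, which uses mark $i$ to reduce $|D|$.

**Lemma 5** *There is $\kappa_0\lesssim1$ such that the following holds for every $\kappa\ge\kappa_0$. Let $1\le i<k$ and $\rho\ge1/\gamma_i$. Suppose $V_0=V'_0$ and $|D_0|\le\rho$, and put $T=\kappa(\rho^2\gamma_i+1/\gamma_1)$. There are a co-adapted coupling and a stopping time $\sigma$ such that, with probability at least $1-1/(8k)$,*
$$\sigma\le T,\qquad V_\sigma=V'_\sigma,\qquad |D_\sigma|\le\frac1{\rho\gamma_i^2}+\kappa\sqrt{T/\gamma_{i+1}} .$$

**Proof:** Give the chains independent steps and the same marks. Use independent uniform draws at mark $i$, and a common draw at every other mark. At all times, either $V=V'$ or both copies lie in $C_i$. Therefore
$$v_i(V_s)-v_i(V'_s)=c_i\xi_s,\qquad \xi_s=1_{\{V_s=i\}}-1_{\{V'_s=i\}},$$
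where $c_i=(k+1-i)/(2k)\in[1/k,\frac12]$. Put $W_s=\lfloor D_0/c_i\rfloor+\sum_{u<s}\xi_u$. With $\eta$ as in (3.1) for $j=i$,
$$|D_s-c_iW_s|\le1+|\eta_s|+|\eta'_s|.\tag{4.3}$$

An *excursion* begins when a mark $i$ puts exactly one chain in copy $i$. It ends at the next mark that is at most $i$. The process $W$ moves only during excursions. Each adds an independent $\pm G$, where the sign is fair and $G$ is geometric on $\{1,2,\ldots\}$ with parameter $\lambda=\gamma_1+\cdots+\gamma_i\in[\gamma_i,2\gamma_i]$.

Set $\delta=\lceil1/(\rho\lambda^2)\rceil$ and $\ell=100k^2\rho>\delta$. If $|W_0|\le\delta$, let $\sigma=0$. Otherwise let $\sigma$ be the end of the first excursion that leaves $|W|\le\delta$ or $|W|\ge\ell$. At the mark which ends this last excursion, use a common draw, so that $V_\sigma=V'_\sigma$. This modification is co-adapted because $W_{s+1}$ is known at time $s$.

An excursion from $y$, with $|y|>\delta$, increases $|W|$ on average by
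$$\mathbb E(G-|y|)_+=(1-\lambda)^{|y|}/\lambda .$$
It ends in $[-\delta,\delta]$ with probability at least
$$\tfrac12(1-\lambda)^{|y|}\big(1-(1-\lambda)^\delta\big)\ge\frac{(1-\lambda)^{|y|}}{4\rho\lambda}.$$
There is at most one such landing, so the total expected increase is at most $4\rho$. Hence $\mathbb E|W_\sigma|\le|W_0|+4\rho\le4k\rho$, and $\mathbb P(|W_\sigma|>\delta)\le1/(24k)$.

Let $\nu$ be the number of excursions. The overshoot beyond $\ell$ is dominated by a copy of $G$, so $\mathbb EW_\sigma^2\lesssim\rho^2$. Wald's identity then gives $\mathbb E\nu\lesssim\rho^2\gamma_i^2$.

At each step before $\sigma$ with $V_s\in C_i$, there is probability at least $\gamma_i/k$ that an excursion begins or the pass ends. So the expected time spent in $C_i$ is at most $k(\mathbb E\nu+1)/\gamma_i\lesssim\rho^2\gamma_i$. Apply optional stopping to the martingale of Lemma 1 for $f=1_{C_i}-\mu(C_i)$, for which $\operatorname{osc}h\lesssim1/\gamma_1$. This yields
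$$\mathbb E\sigma\lesssim\rho^2\gamma_i+1/\gamma_1 .$$

By Markov's inequality and (3.1), for suitable $\kappa_0$ each of the events
$$\sigma>T,\qquad 2+\max_{s\le T}(|\eta_s|+|\eta'_s|)>\kappa\sqrt{T/\gamma_{i+1}}$$
has probability at most $1/(24k)$. The result follows from (4.3). $\diamond$

**Proof of Theorem 2:** Take $\kappa\ge\max(2,\kappa_0)$ to be a fixed power of $2k$. Put $L=4\kappa^2$ and $\zeta=n^{2/(\beta_k-1)}$. Suppose first that $k\ge2$ and $\zeta\ge L^2$. Set
$$\gamma_i=\zeta^{3^{i-1}-3^{k-1}},\qquad u=2Ln^{\alpha_k}=2L\zeta^{3^{k-1}},\qquad \rho_i=\sqrt{u/\gamma_i}.$$
Direct substitution gives
$$\rho_1\ge n,\qquad u\gamma_1\ge L^2,\qquad \rho_i\gamma_i\ge L,\qquad \rho_{i+1}\le\frac{\rho_i}{L^2},\qquad \frac1{\rho_i\gamma_i^2}=\frac{\rho_{i+1}}{2L}.$$

Begin with common marks and draws, and wait for mark $1$. With probability at least $\frac78$ this takes at most $8u$ steps. Now $V=V'$, and we may choose $D$ with $|D|\le\rho_1$.

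For $i=1,\ldots,k-1$ in turn, make two passes with mark $i$. The first uses $\rho=\rho_i$. If it succeeds, it takes at most $2\kappa u$ steps and leaves
$$|D|\le\Big(\frac1{2L}+\kappa^2\Big)\rho_{i+1}\le\frac{\rho_i}L .$$
The second uses $\rho=\rho_i/L$. If it succeeds, it takes at most $2\kappa u/L^2$ steps and leaves
$$|D|\le\Big(\frac12+\frac{\kappa^2}L\Big)\rho_{i+1}\le\rho_{i+1}.$$
The chance that some pass fails is at most $\frac14$.

We now have $V=V'$ and $|D|\le\rho_k=\sqrt u$. Keep the copies equal from here on. At each step let a fair coin choose one chain to hold, and move the other by $\pm1$ with probabilities $\frac12\pm v(V_s)$. The marginals are correct, and $D$ is a simple symmetric random walk. With probability at least $\frac78$ it hits $0$ in $O(u)$ steps. The total failure probability is at most $\frac12$, so $t_c\lesssim u\lesssim n^{\alpha_k}$. For $k=1$, this last stage alone gives $t_c=O(n^2)$.

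If $k\ge2$ and $\zeta<L^2$, use the same $L$ with $k'$ copies, where $k'<k$ is the largest integer such that $k'=1$ or $n^{2/(\beta_{k'}-1)}\ge L^2$. Since $\beta_{k'+1}-1\le5(\beta_{k'}-1)$, maximality gives $n^{\alpha_{k'}}\le L^5n$, which suffices. $\diamond$

## 5 Generalizations and relationships to other work

### 5.1 Arbitrary weights

Theorem 1 keeps the exponent $\alpha_k$ whenever $\mu_*\ge n^{-o(1)}$. A polynomial gap remains even if some copies are much rarer.

**Theorem 3** *Let $\varepsilon_k=(18k^2)^{-k}$. For $n$ large enough in terms of $k$ alone, every homogeneous $k$-lift satisfies $t_c\ge n^{1+\varepsilon_k}$.*

**Proof:** Implied constants here depend only on $k$. Put $m=18k^2$ and $t=\lfloor n^{1+\varepsilon_k}\rfloor$. Start the chains $\lfloor n/2\rfloor$ apart, with $V_0=V'_0\sim\mu$. It suffices to show that $\mathbb P(Z_t=Z'_t)=o(1)$, uniformly over lifts and co-adapted couplings.

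Consider the $k$ intervals $(N,N^m]$ with $N=n^{\varepsilon_km^l}$, for $0\le l<k$. One of them contains none of $t\theta_1,\ldots,t\theta_{k-1}$. For this $N$ and some $j<k$,
$$t\theta_j\le N,\qquad t\theta_{j+1}\ge N^m,\qquad t\le nN,\qquad N^m\le n .$$

Let $q(a)$ be the probability of leaving the $\Pi_j$-class of $a$ in one step, and let $\bar q$ be its $\mu$-average over each class. Then $\sum_a\mu(a)q(a)=O(N/t)$. Put
$$Q_s=q(V_s)+q(V'_s),\qquad \lambda_s=\bar q(V_s)+\bar q(V'_s).$$
Apply Markov's inequality, (3.1), and Lemma 1 with $f=q-\bar q$. With probability $1-o(1)$:

- at most $N^2$ $j$-runs meet $[0,t]$, and $\sum_{s<t}\lambda_s\le N^2$;
- $|\eta_t|+|\eta'_t|\le\delta:=nN^{2-m/2}$;
- on every interval in $[0,t)$, the sums of $Q_s$ and $\lambda_s$ differ by at most $N^{-4}$.

Assume these events. Let $W_s=X_0-X'_0+\Delta_s(v_j)$, and write $\|\cdot\|$ for distance to $n\mathbb Z$. During a $j$-run, $W$ moves in one direction at a constant speed $b\le2$, and $\lambda_s$ has a constant value $\lambda$. The lift allows at most $k^2$ pairs $(b,\lambda)$. So we can fix $\rho=\delta N^{6l}$, with $0\le l\le k^2$, such that every pair is either *slow* or *fast*:
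$$\text{slow: }\ b\le\lambda\rho/N^2,\qquad\qquad\text{fast: }\ b>0\ \text{ and }\ \lambda\le b/(\rho N^4).$$
Note that $1\le\delta\le\rho\le n/N$.

The slow runs move $W$ by at most $\rho$ in total. If $Z_t=Z'_t$, then $\|W_t\|\le\delta$ and the run containing $t$ is slow. Since $\|W_0\|\ge n/3$, there is a fast run, and the last one ends at a time $s<t$ with $\|W_{s+1}\|\le2\rho$. Call $s<t$ *critical* if it lies in a fast run and $\|W_{s+1}\|\le2\rho$. This is determined by $\mathcal F_s$, and meeting requires a $j$-change at a critical time.

The critical times form $O(N^2+t/n)=O(N^2)$ intervals, each within one run and of length at most $6\rho/b$. On each, the sum of $Q_s$ is at most $7N^{-4}$. So the sum of $Q_s$ over all critical times is at most $1/N$ for large $n$.

Now $Q_s$ bounds the conditional probability of a $j$-change at $s$. The probability of a change at a critical time while this running sum is at most $1/N$ is therefore at most $1/N$. Hence $\mathbb P(Z_t=Z'_t)\le o(1)+1/N$. $\diamond$

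### 5.2 The path and the fiber algorithm

Suppose a homogeneous $k$-lift on $\mathbb Z_{2n}$ is invariant under a reflection $\iota(x,a)=(1-x,\bar a)$, where $a\mapsto\bar a$ is an involution. Identifying each state with its reflection gives a *folded* lift of the $n$-point path.

**Proposition 1** *For $n\ge2$, every folded homogeneous $k$-lift satisfies $t_c\gtrsim n^{\alpha_k}$.*

**Proof:** A co-adapted coupling of the folded chain lifts to one on the cycle. At each step, choose between the two preimages of the new state in proportion to their transition probabilities, using fresh randomness.

If the folded chains agree at time $t$, then $Z'_t=Z_t$ or $Z'_t=\iota Z_t$. The pair $(\iota Z,Z')$ is also a co-adapted coupling. Starting from positions $0$ and $x$, we get $p(x)+p(x-1)\ge\frac12$ for all $x$ when $t\ge t_c$. Since $t_c\ge(n-1)/2$, we may apply (3.2) on $\mathbb Z_{2n}$ with $t=8t_c$. $\diamond$

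The walk of [6], with any constant flip rate and holding probability, is a folded balanced $2$-lift. So is each coordinate of the fiber algorithm of [6, Section 5.2], run along the axes of $\{1,\ldots,n\}^d$ with uniform target. However their parameters are tuned, these samplers have co-adapted coupling time at least of order $n^{6/5}$.

### 5.3 Relationships to earlier work

The closest earlier results concern a given process. Burdzy and Kendall [4] studied when co-adapted couplings attain the spectral gap. Kumar and Ramesh [11] showed that they can take exponential time for the rapidly mixing Jerrum–Sinclair chain. For processes with momentum, Banerjee and Kendall [1] proved that the Kolmogorov diffusion has no efficient Markovian coupling strategy, and gave an efficient one that looks ahead. Bou-Rabee, Cox and Schieven [2] proved a related obstruction for kinetic Langevin dynamics.

Here the process is optimized as well as the coupling. For that problem, the mixing bounds of [5] give only a lower bound of order $n$.

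Several of our tools are familiar. Lemma 1 is a quantitative martingale approximation in the spirit of [10]. Lemmas 2 and 5 use discrete local-time arguments. Couplings that correct an error in stages appear in [9]. Smith [13] used partitions built backwards in time to construct a non-Markovian coupling; the final times of Lemma 4 use such partitions to obstruct co-adapted ones.

## 6 Scope and limitations

Two trajectories driven by independent, identically distributed random maps form a co-adapted coupling. So our lower bounds also apply to the coalescence time in coupling from the past with such maps. Theorem 2, however, couples only two chains, and we have not shown that a coupling of all starting states attains the same exponent.

Translation invariance is used throughout, to express displacement in terms of the time spent in each copy. Apart from the folded lifts of Section 5.2, we make no claim about transition rules that vary from site to site.

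For fixed $k$, we have determined the optimal exponent when all copies have weight at least $n^{-o(1)}$. With unrestricted weights, Theorems 2 and 3 only place it between $1+(18k^2)^{-k}$ and $\alpha_k$.
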